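# One Potential Suffices: A Short Convergence Proof for SHINE with Outer Problem Awareness

Claude

*Autonomous unpublished manuscript*

## Abstract

SHINE estimates the hypergradient of a bi-level problem from the quasi-Newton matrix of the inner solver. Its main guarantee, due to Ramzi et al., concerns BFGS with periodic extra updates: the iterates converge q-superlinearly and the estimate converges to the hypergradient. The original proof builds on the classical two-stage theory of BFGS. We give a short proof from first principles, in which both conclusions follow from one inequality for one potential. The proof uses a curvature bound on the extra updates that is implicit in the original argument but missing from its statement. We show that this bound is necessary as well as sufficient, and that without it both conclusions can fail.

## 1 Introduction

Hyperparameter optimization leads to bi-level problems of the form
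$$\min_\theta \mathcal L(z^\star)\quad\text{subject to}\quad g_\theta(z^\star)=0,\qquad g_\theta=\nabla_z r_\theta . \tag{1}$$
Differentiating the outer loss requires a linear solve with the Hessian of $r_\theta$ (Pedregosa, 2016). The SHINE method of Ramzi et al. (2022) avoids this solve by reusing the quasi-Newton (qN) matrix built while computing $z^\star$. Extra updates, called Outer Problem Awareness (OPA), make that matrix accurate in the required direction. Their Theorem 3 treats BFGS with OPA. It is the only one of their three convergence theorems that does not assume convergence of the iterates, and it is our subject. Fang et al. (2025) obtain rates for a different algorithm, which runs a separate qN recursion for the linear system.

The original proof adapts Theorem 3.1 of Byrd et al. (1988), invokes Theorem 3.2 of Byrd and Nocedal (1989), and then passes from a subsequence to the whole sequence. The classical theory behind those citations has two stages. The first counts well-behaved iterations to prove a linear rate. The second uses that rate to sum the secant errors, repeats the potential argument, and applies the criterion of Dennis and Moré (1974). The non-asymptotic analyses of Rodomanov (2024) and Jin et al. (2024) also establish a linear rate first.

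Our ingredients are known. The trace minus log-determinant function and the distinction between good and bad iterations come from Byrd and Nocedal (1989). We write their update identity in the symmetric form of Rodomanov (2024, Lemma 2.1). That secant errors enter it quadratically is also used by An (2026). Kumada et al. (2026) add a function of the objective gap to a matrix potential, for a method whose gradient safeguard already ensures a linear decrease at every step.

What appears to be new is that the first stage can be dropped. In a bad iteration, the correction made to the matrix pays for the secant error. In a good iteration, the decrease of the objective pays for it, up to a summable term.

This paper makes the following contributions:

- We prove the convergence theorem for BFGS with OPA from one elementary lemma and one case distinction. No counting argument, preliminary rate or cited convergence theorem is used.
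- We weaken the condition $\sum_n t_n<\infty$ on the OPA scales to $\sum_n t_n^2<\infty$.
- We show that the printed statement needs a condition on the extra updates, and that our proof covers exactly the runs on which its conclusion holds for all losses.

## 2 Hypergradient Approximation with a Single Potential

### 2.1 SHINE with Outer Problem Awareness

**Hypergradient.** Fix the scalar hyperparameter $\theta$ and write $r=r_\theta$, $g=g_\theta$, $v=\partial g_\theta/\partial\theta$ and $J=\nabla^2r(z^\star)$. The quantity to be estimated is
$$p_\theta^\star=\nabla\mathcal L(z^\star)^\top J^{-1}v(z^\star). \tag{2}$$
This is the hypergradient in the sign convention of Ramzi et al. The derivative of the outer loss is $-p_\theta^\star$.

**BFGS with OPA.** Let
$$\mathrm{BFGS}(B,s,y)=B+\frac{yy^\top}{s^\top y}-\frac{(Bs)(Bs)^\top}{s^\top Bs}\qquad\text{if } s^\top y>0, \tag{3}$$
and $\mathrm{BFGS}(B,s,y)=B$ otherwise. We abbreviate $g_n=g(z_n)$ and $v_n=v(z_n)$. The method is that of Ramzi et al. (2022, Appendix A), with full memory as in their theorem.

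> **Algorithm 1 (BFGS with OPA).** Input: $z_0\in\mathbb R^d$, a symmetric positive definite $B_0$, a period $M\ge1$, and numbers $t_n>0$ with $\sum_n t_n^2<\infty$. For $n=0,1,\dots$:
>
> 1. If $M$ divides $n$, set $e_n=t_nB_n^{-1}v_n$, $\hat y_n=g(z_n+e_n)-g_n$ and $\hat B_n=\mathrm{BFGS}(B_n,e_n,\hat y_n)$. Otherwise set $\hat B_n=B_n$.
> 2. Set $p_n=-\hat B_n^{-1}g_n$, choose $\alpha_n$ by line search, and set $s_n=\alpha_np_n$ and $z_{n+1}=z_n+s_n$.
> 3. Set $y_n=g_{n+1}-g_n$ and $B_{n+1}=\mathrm{BFGS}(\hat B_n,s_n,y_n)$.

As usual for asymptotic statements, we consider runs that do not terminate, so $g_n\ne0$ for all $n$. Let $N_e$ be the set of indices at which an extra update takes place, that is, the multiples of $M$ with $e_n^\top\hat y_n>0$.

**SHINE.** The estimate of (2) at iteration $n$ is
$$p_\theta^{(n)}=\nabla\mathcal L(z_n)^\top u_n,\qquad u_n=B_n^{-1}v_n .$$

### 2.2 Convergence to the hypergradient

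The first assumption collects the hypotheses of the original theorem.

**Assumption 1 (Regularity and line search).**

1. The function $r:\mathbb R^d\to\mathbb R$ is $C^2$, and $\Omega=\{z:r(z)\le r(z_0)\}$ is convex.
2. On an open superset of $\Omega$, $r$ is strongly convex. Its Hessian is Lipschitz near its minimizer $z^\star$.
3. There are $\eta_1,\eta_2>0$ such that, for each $n$,
$$r(z_n)-r(z_{n+1})\ge\eta_1\frac{(g_n^\top p_n)^2}{\|p_n\|^2}\quad\text{or}\quad r(z_n)-r(z_{n+1})\ge-\eta_2\,g_n^\top p_n . \tag{4}$$
4. The line search returns $\alpha_n=1$ whenever $\|(\hat B_n-\nabla^2r(z_n))s_n\|/\|s_n\|$ and $\|z_n-z^\star\|$ are small enough.
5. The maps $\nabla\mathcal L$ and $v$ are continuous.

The point $z_n+e_n$ is not subject to a line search. It can land far outside $\Omega$, where Assumption 1 says nothing about curvature.

**Assumption 2 (Curvature of the extra pairs).** There is $\kappa<\infty$ such that the pairs $(s,y)=(e_n,\hat y_n)$, $n\in N_e$, satisfy
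$$\|y\|\le\kappa\|s\|\qquad\text{and}\qquad\|s\|^2\le\kappa\,s^\top y. \tag{5}$$

*Remark.* Ramzi et al. do not state this assumption, but their proof relies on a stronger one. It applies Theorem 3.2 of Byrd and Nocedal (1989) to the extra pairs, which requires $\sum_{n\in N_e}\|\hat y_n-Je_n\|/\|e_n\|<\infty$. Section 3 shows that Assumption 2 can be neither removed nor weakened.

**Theorem 1 (Convergence of SHINE for BFGS with OPA).** *Under Assumptions 1 and 2, for any symmetric positive definite $B_0$, the iterates of Algorithm 1 converge q-superlinearly to $z^\star$, and*
$$\lim_{n\to\infty}p_\theta^{(n)}=p_\theta^\star. \tag{6}$$

*Outline of the proof.* Choose coordinates in which $J=I$. For a large constant $K$, the nonnegative potential
$$V_n=\operatorname{tr}B_n-\log\det B_n-d+K\bigl(r(z_n)-r(z^\star)\bigr)$$
satisfies $V_{n+1}+b_n/2\le V_n+Kt_n^2$, where $b_n\ge0$ measures the error of the qN matrix along $s_n$ and $e_n$. Hence $b_n\to0$. Along $s_n$ this gives superlinear convergence, and along $e_n$ it gives (6). Appendix A.1 contains the complete proof.

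## 3 Results on the Curvature Assumption

**Proposition 2 (When Assumption 2 holds).** *Under Assumption 1, each of the following implies Assumption 2:*

- *(a) $\nabla^2r$ lies between two positive multiples of $I$ on all of $\mathbb R^d$;*
- *(b) $e_n\to0$;*
- *(c) $\sum_nt_n^2$ is below a positive threshold depending only on $r,v,z_0,B_0,\eta_1,\eta_2$;*
- *(d) the limit (6) holds for every linear loss $\mathcal L$.*

The proof is in Appendix A.2. Case (a) includes $\ell_2$-regularized logistic regression, the application studied by Ramzi et al. Case (b) can always be enforced through the choice of $t_n$.

Case (d) is the converse of Theorem 1. Algorithm 1 does not depend on $\mathcal L$, and the original theorem asserts (6) for every $C^1$ loss. Every run on which that assertion is true is therefore covered by Theorem 1. There are also runs on which it is false.

**Proposition 3 (Assumption 1 alone is not enough).** *There is a run of Algorithm 1 with $d=2$, $r\in C^\infty$, $B_0=I$ and $\sum_nt_n<\infty$ that satisfies Assumption 1, but for which $(z_n)$ converges only linearly and $p_\theta^{(n)}\to\infty$.*

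The example, given in Appendix A.3, is a quadratic function modified near the points $z_n+e_n$, which escape to infinity.

## 4 Conclusion and Discussion

Adding a multiple of the objective to the Byrd–Nocedal function reduces the analysis of BFGS with OPA to a single inequality. With the extra updates deleted, Steps 1 and 2 of Appendix A.1 also prove the classical global superlinear convergence theorem for BFGS. The argument is asymptotic and does not give the explicit rates of Rodomanov (2024) or Jin et al. (2024). For completeness, Appendix B treats the two Broyden theorems of Ramzi et al., which assume convergence of the iterates and need only classical reasoning.

## A Proofs

### A.1 Convergence for BFGS with OPA

The function $\omega(q)=q-1-\log q$ is nonnegative and tends to infinity as $q\to0$ or $q\to\infty$. For $B\succ0$ with eigenvalues $\lambda_i$, and for pairs with $s^\top y>0$, define
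$$\psi(B)=\sum_i\omega(\lambda_i)=\operatorname{tr}B-\log\det B-d,$$
$$D(s,y)=\frac{\|y\|^2}{s^\top y}-1-\log\frac{s^\top y}{\|s\|^2},\qquad \varepsilon(s,y)=\frac{\|y-s\|}{\|s\|}.$$

**Lemma 4 (One update).**

*(i) If $B\succ0$ and $s^\top y>0$, then $B^+=\mathrm{BFGS}(B,s,y)\succ0$ and*
$$\psi(B^+)-\psi(B)=D(s,y)-D(s,Bs).$$

*(ii) We have $D\ge0$. On a set of pairs, $D$ is bounded if and only if (5) holds with a common $\kappa$. On such a set, $c\,\varepsilon^2\le D\le C\varepsilon^2$ for some constants $c,C>0$.*

*Proof.* Nothing changes when $s$ and $y$ are multiplied by the same nonzero number, so let $\|s\|=1$.

(i) Since $B^+s=y$, formula (3) says that $X-Xss^\top X/(s^\top Xs)$ is the same for $X=B$ and $X=B^+$. In an orthonormal basis starting with $s$, the two matrices therefore have the same Schur complement with respect to their first diagonal entries, which are $s^\top Bs$ and $s^\top y$. Hence $B^+\succ0$ and $\det B^+/\det B=s^\top y/s^\top Bs$. Taking the trace in (3) completes the identity.

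(ii) Write $y=qs+w$ with $w\perp s$ and $q=s^\top y>0$. Then
$$D=\omega(q)+\|w\|^2/q,\qquad \varepsilon^2=(q-1)^2+\|w\|^2 .$$
Both boundedness conditions say that $q$, $1/q$ and $\|w\|$ are bounded. The comparison follows because $\omega(q)/(q-1)^2$ extends to a positive continuous function on $(0,\infty)$. ∎

**Theorem 1 (restated).** *Under Assumptions 1 and 2, $z_n\to z^\star$ q-superlinearly and $p_\theta^{(n)}\to p_\theta^\star$.*

*Proof.* Use $J^{1/2}(z-z^\star)$ as the variable, so that $g,v,B$ become $J^{-1/2}g$, $J^{-1/2}v$, $J^{-1/2}BJ^{-1/2}$. This preserves the algorithm, the conclusions and, up to constants, the assumptions. We may thus suppose that $z^\star=0$, $J=I$ and $r(0)=0$. We write $\lesssim$ for inequality up to a constant independent of $n$.

All qN matrices are positive definite by Lemma 4(i), so $r(z_n)$ strictly decreases by (4). The iterates stay in the convex set $\Omega$, which is compact by strong convexity. On it, $\nabla^2r$ lies between two positive multiples of $I$. Consequently the pairs $(s_n,y_n)$ satisfy (5) with a common constant, and
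$$\|z_n\|\lesssim\|g_n\|,\qquad \|z_{n+1}\|^2\lesssim r(z_{n+1})\le r(z_n)\lesssim\|z_n\|^2,\qquad\|v_n\|\lesssim1. \tag{7}$$
On any fixed ball around $0$ we have $\|\nabla^2r(z)-I\|\lesssim\|z\|$, since the Hessian is Lipschitz near $0$ and bounded on the ball. Integrating along a segment in that ball gives
$$\|g(z+s)-g(z)-s\|\lesssim(\|z\|+\|z+s\|)\,\|s\|. \tag{8}$$

**Step 1: the potential inequality.** The pairs $(s_n,\hat B_ns_n)$ and $(e_n,B_ne_n)$ are multiples of $(p_n,-g_n)$ and $(u_n,v_n)$. By Lemma 4(i),
$$\psi(B_{n+1})-\psi(B_n)=a_n-b_n,$$
where
$$a_n=D(s_n,y_n)+D(e_n,\hat y_n),\qquad b_n=D(p_n,-g_n)+D(u_n,v_n).$$
Throughout this step, terms involving $e_n$ or $u_n$ are present only for $n\in N_e$. By Assumption 2 and Lemma 4(ii), $a_n\le A$ for some constant $A>0$. We claim that, for some constant $K$ and all $n$,
$$a_n\le\tfrac12b_n+K\bigl(r(z_n)-r(z_{n+1})+t_n^2\bigr). \tag{9}$$

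If $b_n\ge2A$, this is immediate. If $b_n<2A$, then Lemma 4(ii), applied to the pairs in $b_n$, gives
$$\|g_n\|\lesssim\|p_n\|,\qquad\|p_n\|^2\lesssim-g_n^\top p_n,\qquad\|u_n\|\lesssim\|v_n\|.$$
With (7), either alternative in (4) now yields
$$r(z_n)-r(z_{n+1})\gtrsim\|p_n\|^2\gtrsim\|z_n\|^2. \tag{10}$$
Also $\|e_n\|=t_n\|u_n\|\lesssim t_n$, so $z_n+e_n$ lies in a fixed ball. By Lemma 4(ii), (8) and (7),
$$a_n\lesssim\varepsilon(s_n,y_n)^2+\varepsilon(e_n,\hat y_n)^2\lesssim\|z_n\|^2+t_n^2 .$$
Together with (10), this proves (9).

For $V_n=\psi(B_n)+Kr(z_n)\ge0$, inequality (9) reads
$$V_{n+1}+\tfrac12b_n\le V_n+Kt_n^2. \tag{11}$$
Summing shows that $(V_n)$ is bounded and $b_n\to0$. Since $\psi(B_n)\le V_n$, both $(B_n)$ and $(B_n^{-1})$ are bounded. Since $r(z_n)$ converges, (9) gives $a_n\to0$, and (10), now valid for all large $n$, gives $z_n\to0$. By Lemma 4(ii),
$$\varepsilon\to0\quad\text{for each of the four pairs in $a_n$ and $b_n$.} \tag{12}$$

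**Step 2: superlinear convergence.** We have $\|(\hat B_n-I)s_n\|/\|s_n\|=\varepsilon(p_n,-g_n)\to0$ and $\nabla^2r(z_n)\to I$. Hence $\alpha_n=1$ for large $n$. The same limit says that $p_n=-g_n+o(\|g_n\|)$, while $g_n=z_n+o(\|z_n\|)$. Therefore $z_{n+1}=z_n+p_n=o(\|z_n\|)$.

**Step 3: the SHINE direction.** It suffices to prove $u_n\to v(0)$. As $(u_n)$ is bounded, $e_n\to0$. By (8), every large multiple $n$ of $M$ therefore either lies in $N_e$ or has $e_n=0$. In the first case $\|u_n-v_n\|=\varepsilon(u_n,v_n)\|u_n\|\to0$. In the second, $u_n=v_n=0$. Thus $u_n\to v(0)$ along the multiples of $M$.

By (12), in every update (3) both rank-one terms equal $ss^\top/\|s\|^2+o(1)$. They have opposite signs, so $B_{n+1}-B_n\to0$ and
$$B_{n+1}^{-1}-B_n^{-1}=B_{n+1}^{-1}(B_n-B_{n+1})B_n^{-1}\to0 .$$
Since $(v_n)$ converges, $u_{n+1}-u_n\to0$. Every index is within $M$ of a multiple of $M$, so $u_n\to v(0)$. ∎

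### A.2 The curvature assumption

*Proof of Proposition 2.* We have $\hat y_n=G_ne_n$, where $G_n$ is the average of $\nabla^2r$ over the segment $[z_n,z_n+e_n]$. This proves (a).

Choose $\delta>0$ such that the closed $\delta$-neighborhood of the compact set $\Omega$ lies in the region of strong convexity. By the same formula, all extra pairs with $\|e_n\|\le\delta$ satisfy (5) with one constant $\kappa_0$. In case (b), only finitely many $n\in N_e$ remain. They have $e_n^\top\hat y_n>0$, so a larger constant covers them too. In case (d), $(u_n)$ converges, so $e_n=t_nu_n\to0$ and (b) applies.

For (c), let $\sum_nt_n^2\le\tau^2\le1$. The proof of (11) at a given index uses Assumption 2 only at that index. Let $K$ be the constant it provides for $\kappa_0$ and the bound $t_n\le1$. If $\|e_k\|\le\delta$ for all multiples $k<n$ of $M$, then $V_n\le V_0+K$. Hence $\|u_n\|\le R$, where $R>0$ depends only on the data listed in (c). For $\tau\le\delta/R$, induction gives $\|e_n\|\le\delta$ at every multiple of $M$. ∎

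### A.3 The counterexample

*Proof of Proposition 3.* Take $M=1$, $B_0=I$, $\alpha_n=1$, and $r_\theta(z)=r(z)+\theta v^\top z$ at $\theta=0$, with $v=(1,1)^\top$. Define
$$h_0=1,\qquad h_{n+1}=\tfrac12h_n(2+h_n),\qquad t_n=\frac{n+2}{h_n}.$$
Since $h_n\ge(3/2)^n$, the sequence $(t_n)$ is summable. Set
$$z_n=\begin{pmatrix}2^{-n}\\0\end{pmatrix},\qquad e_n=t_n\begin{pmatrix}1\\h_n\end{pmatrix},\qquad\hat y_n=2t_n\begin{pmatrix}1\\1/(2+h_n)\end{pmatrix}.$$
The point $w_n=z_n+e_n$ has second coordinate $n+2$. Let $\chi\ge0$ be smooth, equal to $1$ near $0$, and supported in the disc of radius $1/3$. Put
$$r(z)=\tfrac12\|z\|^2+\sum_{n\ge0}\chi(z-w_n)\exp\bigl((\hat y_n-e_n)^\top(z-w_n)\bigr).$$
The summands are nonnegative. Their supports are disjoint, locally finite, and avoid the open disc of radius $5/3$. So $r$ is smooth, $\Omega$ is the closed unit disc, and $r=\frac12\|z\|^2$ near $\Omega$. Moreover $g(w_n)-g(z_n)=\hat y_n$.

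We check by induction that Algorithm 1 generates these $z_n$, with $B_n=\operatorname{diag}(1,1/h_n)$. Given $z_n$ and $B_n$, its extra pair is $(e_n,\hat y_n)$. With $h=h_n$, formula (3) gives
$$\hat B_n=\begin{pmatrix}1&0\\0&\frac1h\end{pmatrix}+\frac1{1+h}\begin{pmatrix}2+h&1\\1&\frac1{2+h}\end{pmatrix}-\frac1{1+h}\begin{pmatrix}1&1\\1&1\end{pmatrix}=\begin{pmatrix}2&0\\0&\frac1{h_{n+1}}\end{pmatrix}.$$
Thus $p_n=-z_n/2$ and $z_{n+1}=z_n/2$. The regular pair $y_n=s_n$ lies on the first axis, so $B_{n+1}=\operatorname{diag}(1,1/h_{n+1})$.

The second alternative in (4) holds with $\eta_2=3/4$, and every step has $\alpha_n=1$. Assumption 1 is therefore satisfied, yet $(z_n)$ converges only linearly. If $\mathcal L(z)$ is the second coordinate of $z$, then $p_\theta^{(n)}=h_n\to\infty$, whereas $p_\theta^\star=1$. ∎

## B Additional Results: the Broyden Variants

Theorems 2 and 4 of Ramzi et al. follow from the classical Frobenius-norm counterpart of Lemma 4(i); see Broyden et al. (1973), Moré and Trangenstein (1976) and Schlenkrich et al. (2010). We claim no novelty for this argument. Here $g$ need not be a gradient and $\theta$ may be a vector.

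**Theorem 5 (Convergence of SHINE for Broyden and adjoint Broyden).** *Let $g$ be $C^1$, with Jacobian $J_g$ Lipschitz near a root $z^\star$ and $J=J_g(z^\star)$ invertible. Let $\nabla\mathcal L$ and $v$ be continuous. Suppose that the steps $s_n=-\alpha_n\hat B_n^{-1}g_n$ are well defined and nonzero, that $\sum_n\|z_n-z^\star\|<\infty$, and that one of the following holds.*

- *(a) We have $\hat B_n=B_n$ and $B_{n+1}=B_n+(y_n-B_ns_n)s_n^\top/\|s_n\|^2$. There are $m$ and $\rho>0$ such that, for each large $n$, some $d$ of the vectors $s_k/\|s_k\|$, $n\le k\le n+m$, form a matrix $W_n$ with smallest singular value at least $\rho$.*
- *(b) Updates have the form $B^+=B+\sigma\sigma^\top(J_g(z)-B)/\|\sigma\|^2$, with $z$ the newest iterate, and are skipped if $\sigma=0$. The extra update $B_n\mapsto\hat B_n$, made when $M$ divides $n$, uses $\sigma=B_n^{-\top}\nabla\mathcal L(z_n)$. The regular update $\hat B_n\mapsto B_{n+1}$ uses some vector $\sigma_n$. Finally, $\sup_n\|B_n^{-1}\|<\infty$.*

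*Then (6) holds. The convergence of $(z_n)$ is q-superlinear if $\alpha_n=1$ for large $n$ and, in case (b), $\sigma_n$ is $g_{n+1}$ or $(J_g(z_{n+1})-\hat B_n)s_n$.*

The last sentence spells out the standard step lengths and regular directions, which Ramzi et al. leave implicit.

*Proof.* In (a), set $E=B-J$, $w=s_n/\|s_n\|$ and $\delta=(y_n-Js_n)/\|s_n\|$. In (b), set $E=(B-J)^\top$, $w=\sigma/\|\sigma\|$ and $\delta=(J_g(z)-J)^\top w$. Every update reads $E^+=E+(\delta-Ew)w^\top$, so
$$\|E^+\|_F^2-\|E\|_F^2=\|\delta\|^2-\|Ew\|^2 .$$
Since $\|\delta\|\lesssim\|z_n-z^\star\|+\|z_{n+1}-z^\star\|$, summing gives $Ew\to0$, and then $E^+-E\to0$.

In (a), it follows that $(B_n-J)W_n\to0$. Hence $B_n\to J$, which gives (6). In (b), the vectors $x_n=B_n^{-\top}\nabla\mathcal L(z_n)$ are bounded, so
$$\nabla\mathcal L(z_n)-J^\top x_n=(B_n-J)^\top x_n\to0$$
along the multiples of $M$. As in Step 3 of Appendix A.1, $x_{n+1}-x_n\to0$. Thus $x_n\to J^{-\top}\nabla\mathcal L(z^\star)$, which gives (6).

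With unit steps, $g_{n+1}=(J-\hat B_n)s_n+o(\|s_n\|)$. In (a), this is $o(\|s_n\|)$. In (b), both choices satisfy $\sigma_n=g_{n+1}+o(\|s_n\|)$, and for $\sigma_n\ne0$,
$$\|\sigma_n\|=w^\top\sigma_n=-(Ew)^\top s_n+o(\|s_n\|)=o(\|s_n\|).$$
So $g_{n+1}=o(\|s_n\|)$ in both cases. As $J$ is invertible,
$$\|z_{n+1}-z^\star\|\lesssim\|g_{n+1}\|=o\bigl(\|z_{n+1}-z^\star\|+\|z_n-z^\star\|\bigr),$$
which proves q-superlinear convergence. ∎
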